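# Non-uniqueness and hardness in the optimization of polling models with retrials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cyclic polling model with exponential retrial times. A customer obtains service only by arriving or retrying during a constant glue period that precedes the visit to its queue. For one queue, the mean number of customers is known to be convex in the length of the glue period. We determine how much of this survives for several queues.

If all mean service times are equal, there is exactly one local minimum. Otherwise uniqueness can fail for two queues with a common glue period, and for $N\ge5$ freely chosen glue periods there can be $2^{N-4}$ local minima. At every fixed rational load in $(0,1)$, and with exponential service times, finding the optimum is weakly NP-hard if one switchover time may be random or if the total glue time is prescribed. For polynomially bounded data and accuracy, we give a quasi-polynomial approximation scheme.

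**Keywords:** polling model, retrials, glue periods, NP-hardness

## 1 Introduction

In a polling model with retrials and glue periods, one server attends $N$ queues in cyclic order, and each visit is preceded by a glue period. Customers who arrive or retry in that period are served in the visit. All others wait in orbit. The model was proposed for optical switches by Boxma and Resing [5], and was analyzed for general $N$ by Abidini, Boxma and Resing [1].

The lengths of the glue periods are the design parameters. A short glue period catches few customers, while a long one wastes server time. For a single queue, [1, Section 2.4] proves that the mean number of customers is convex in this length. For a two-queue example, the plots in [1, Section 3.4] suggest that the minimizer is still unique. No general claim is made there.

Later work treats waiting time distributions [9], heavy traffic [4] and random glue periods [2]. The closest result is in [2], where a weighted sum of mean waiting times is minimized for a prescribed total glue time, on the basis of an approximation of those waiting times. A related allocation problem, in a different model, is separable and concave [3]. To our knowledge, neither uniqueness nor computational complexity has been settled for the exact objective with $N\ge2$.

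In this paper we obtain the following results.

(i) For equal mean service times, there is a unique local minimum for every $N$ (Theorem 1).

(ii) For two queues with exponential service times and constant switchover times, a common glue period can have two optimal lengths. With a random switchover time, a local minimum in one glue parameter can be worse than the global one by a factor arbitrarily close to $(1-\rho^2)^{-1/2}$, where $\rho$ is the load (Theorem 2).

(iii) Our main result concerns exponential service times at any fixed rational load. With constant switchover times there can be $2^{N-4}$ local minima. If one switchover time may be random, or if the total glue time is prescribed as in [2], it is weakly NP-hard even to locate an optimal vector of glue periods within a fixed factor in each coordinate (Theorem 3).

(iv) If the parameters and $1/\varepsilon$ are bounded by $\Lambda$ in the sense of Theorem 4, a relative error $\varepsilon$ in the objective can be achieved in time $\exp(O(\log^3\Lambda))$, up to a polynomial in the input length.

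Section 2 derives a formula for the mean number of customers and proves (i). Section 3 treats the two-queue case and Section 4 the $N$-queue case. Section 5 contains conclusions and open questions.

## 2 Queue length analysis

### 2.1 Model description

We use the model of [1]. Queue $Q_i$ has Poisson arrivals with rate $\lambda_i$, generic service time $B_i$ and retrial rate $\nu_i$. At $Q_i$ the server first spends a glue period of constant length $G_i>0$. It then serves exactly the type-$i$ customers who arrived or retried in that period, and takes a switchover time $S_i$ to reach $Q_{i+1}$.

All primitive random variables are independent and have finite second moments. We put $\rho_i=\lambda_i\mathbb EB_i$, and assume $\rho=\sum_i\rho_i<1$ and $s=\sum_i\mathbb ES_i>0$. The total glue time is $T=\sum_iG_i$ and the mean cycle time is $C=(s+T)/(1-\rho)$. Further,
$$
q_i=1-p_i=\mathrm e^{-\nu_iG_i},\quad z_i=\frac{q_i}{p_i},\quad \tau_i=1+2z_i,\quad \theta_i=\tau_i+\rho_i,\quad \kappa_i=\lambda_i\mathbb EB_i^2+\frac{\operatorname{Var}S_i}{C}.
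$$
We shall often use the elementary bounds
$$
\frac1{\nu_iG_i}-\frac12<z_i<\frac1{\nu_iG_i}.\tag{2.1}
$$

Let $W_i$ be the mean waiting time of a type-$i$ customer. The objective is the steady-state mean number of customers,
$$
R(G)=\rho+\sum_i\lambda_iW_i,\qquad G\in(0,\infty)^N .
$$

We need two results from [1, Section 3.2 and Remarks 5 and 7]. First, if $Y^q$ and $Y^o$ are the numbers of glued and orbiting type-$i$ customers at the start of a visit to $Q_i$, then
$$
\mathbb EY^q=\lambda_iC,\qquad \lambda_iW_i=\frac{\mathbb E[Y^qY^o]+\frac12(1+\rho_i)\mathbb E[Y^q(Y^q-1)]}{\mathbb EY^q}.\tag{2.2}
$$
Second, the pseudo conservation law reads, in our notation,
$$
\sum_i\rho_iW_i=\sum_i\rho_i\Big[z_i(C-G_i)+\frac{1+\rho_i}2C\Big]+\frac{\rho\sum_k\kappa_k}{2(1-\rho)}.\tag{2.3}
$$

### 2.2 The mean number of customers

We follow the effect of a fluctuation in one visit on all later visits. This is in the spirit of the station-time and descendant-set methods for ordinary polling models [7, 11].

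Fix $k$, list the queues as $k+1,\dots,N,1,\dots,k$, and write $j\prec i$ if $j$ precedes $i$ in this list. Define power series in $\zeta$ by
$$
e_i=\frac{p_i}{1-q_i\zeta},\qquad F_{ki}=e_ic_{ki},\qquad c_{ki}=1+\sum_{j\prec i}\rho_jF_{kj}+\zeta\sum_{j\succeq i}\rho_jF_{kj}.\tag{2.4}
$$
Let $\|\cdot\|_1$ and $\|\cdot\|$ be the $\ell^1$ and $\ell^2$ norms of the coefficients. Since $\|e_i\|_1=1$, the system (2.4) is a contraction with constant $\rho$. Its solution has nonnegative coefficients, and putting $\zeta=1$ gives $\|F_{ki}\|_1=\|c_{ki}\|_1=1/(1-\rho)$.

**Lemma 1.** *With $X_i=\sum_k\kappa_k\|F_{ki}\|^2$,*
$$
W_i=z_i(C-G_i)+\frac{1+\rho_i}{2}C+\frac{\theta_i}{2}X_i.\tag{2.5}
$$

**Proof.** Start with an empty system, number the visits $t=1,2,\dots$, and extend all parameters periodically in $t$. Let $\mathcal F_t$ record the numbers of glued customers, the service times and the switchover times before the $t$th glue period. By induction and Poisson thinning, the orbit sizes at the start of that period are, given $\mathcal F_t$, independent Poisson variables.

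Let $\lambda_tA_t$ be the conditional mean orbit size of the queue to be visited, and put $U_t=G_t+p_tA_t$. Given $\mathcal F_t$, the variables $Y^q_t$ and $Y^o_t$ are independent and Poisson, with means $\lambda_tU_t$ and $\lambda_tz_t(U_t-G_t)$. The time between the starts of visits $t$ and $t+1$ is therefore
$$
L_t=\rho_tU_t+\mathbb ES_t+G_{t+1}+\xi_t,
$$
where the $\xi_t$ are martingale differences with $\mathbb E\xi_t^2=\lambda_t\mathbb EB_t^2\,\mathbb EU_t+\operatorname{Var}S_t$. For $t>N$ we have $A_t=q_tA_{t-N}+\sum_{l=1}^NL_{t-l}-G_t$, so that
$$
U_t=q_tU_{t-N}+p_t\sum_{l=1}^NL_{t-l}.
$$
After centring, this recursion holds for all $t\ge1$, with zeros for nonpositive indices.

Thus $U_t-\mathbb EU_t$ is a linear combination of the $\xi_l$ with $l<t$. Suppose that visit $l$ is to $Q_k$, and that $t$ is the $(n+1)$st later visit to $Q_i$. Comparison with (2.4) shows that the weight of $\xi_l$ is the coefficient of $\zeta^n$ in $F_{ki}$.

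The numbers of customers form a branching process with immigration [1]. From the empty state it increases stochastically to its steady state, so moments converge. Along the visits to $Q_i$ we obtain $\mathbb EU_t\to C$, $\mathbb E\xi_t^2\to C\kappa_i$ and hence $\mathbb EU_t^2\to C^2+CX_i$. Now (2.2) gives $W_i=\theta_i(C+X_i)/2-z_iG_i$, which is (2.5). $\square$

In particular, $R\ge\sum_i\lambda_i(sz_i+T/2)$. The continuous function $R$ therefore has compact sublevel sets and attains its minimum.

The next lemma isolates the interaction between pairs of queues. Put
$$
\pi_{ij}=\frac{z_i+\mathbf 1[j<i]}{1+z_i+z_j},\qquad \rho'=\rho-\rho_N .
$$

**Lemma 2.**

a) *For all $k$ and $i$, $\theta_i\|F_{ki}\|^2\le2/(1-\rho)^2$.*

b) *There is a constant $K$, depending only on $\rho$, such that for $i<N$,*
$$
0\le\frac{\theta_i}2\|F_{Ni}\|^2-\frac{1+\rho_i}2-\sum_{j\ne i,N}\rho_j\pi_{ij}\le K\big(\rho'^2+\sqrt{\tau_ip_N}\big).
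$$

**Proof.** a) We have $\langle e_i,\zeta^me_i\rangle=q_i^m/\tau_i$ for $m\ge0$. Young's inequality gives $\sqrt{\tau_i}\|F_{ki}\|\le1/(1-\rho)$, and $\theta_i\le2\tau_i$.

b) Write $c_{Ni}=1+d+d'$ with $d=\sum_{j<i}\rho_je_j+\zeta\sum_{i\le j<N}\rho_je_j$. Then $d'$ has nonnegative coefficients, and
$$
\tau_i\|e_i(1+d)\|^2=1+2d(q_i)+\tau_i\|e_id\|^2,\qquad d(q_i)=\frac{\rho_iz_i}{\tau_i}+\sum_{j\ne i,N}\rho_j\pi_{ij}.
$$
Here $\tau_i\|e_id\|^2\le\rho'^2$ and $d(q_i)\le\rho'$. Multiplying by $\theta_i/(2\tau_i)=(1+\rho_i/\tau_i)/2$ proves both bounds with $e_i(1+d)$ in place of $F_{Ni}$. Adding $e_id'$ can only increase the norm, which gives the lower bound.

For the upper bound, substitute (2.4) once into itself. This writes $d'$ as a series of $\ell^1$ norm $\rho'^2/(1-\rho)$, plus $F_{NN}$ times a series of $\ell^1$ norm at most $2$. Since $\|F_{NN}\|\le\sqrt{p_N}/(1-\rho)$,
$$
\sqrt{\tau_i}\,\|e_id'\|\le\frac{\rho'^2+2\sqrt{\tau_ip_N}}{1-\rho}.
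$$
Together with $\sqrt{\tau_i}\|F_{Ni}\|\le1/(1-\rho)$, this completes the proof. $\square$

### 2.3 Optimizing the glue periods for equal mean service times

To extend the single-queue result, we consider the cost per cycle instead of the cost per unit of time.

**Theorem 1.** *If all mean service times are equal, then $G\mapsto C\,R(G)$ is strictly convex. Consequently $R$ has exactly one local minimizer in $(0,\infty)^N$. On any convex subset it has at most one, and that one is global on the subset.*

**Proof.** Let $b$ be the common mean. By (2.3), $bC(R-\rho)$ is the sum of an affine function of $C$, the convex term $\frac12C^2\sum_i\rho_i^2$, and
$$
\sum_i\rho_i\nu_i^{-2}\psi(\nu_iG_i,\nu_iC),\qquad \psi(g,c)=\frac{c^2}2+\frac{c(c-g)}{\mathrm e^g-1}.
$$
Since $C$ is affine in $G$, it suffices to show that the Hessian of $\psi$ is positive definite for $c>g>0$. With $z=1/(\mathrm e^g-1)$ and $w=z(1+z)$,
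$$
\psi_{cc}=1+2z,\qquad \psi_{gg}=cw\big[(c-g)(1+2z)+2\big],\qquad \psi_{gc}=-(2c-g)w-z.
$$
Using $(1+2z)^2=1+4w$, the determinant becomes
$$
c(c-g)w+2cw-(gw-z)^2 .
$$
By (2.1), $gw-z=z(g+gz-1)$ lies in $(0,1)$. Hence $(gw-z)^2<gw<cw$, and the determinant is positive.

If $G^*$ is a local minimizer on a convex set, then the strictly convex function $C(R-R(G^*))$ has a local minimum $0$ at $G^*$. It is therefore positive on the rest of the set. $\square$

**Remark 1.** The theorem covers a common glue period, a single varying glue period, and a prescribed total glue time.

## 3 Optimization in the two-queue case

For $N=2$ the formula of Lemma 1 can be made explicit. Put $u=(1-\zeta)/(1+\zeta)$, so that $e_i=(1+u)/(1+\tau_iu)$, and let
$$
D_1=\theta_1(1-\rho_2)+\theta_2(1-\rho_1),\qquad D_2=\theta_1\theta_2+\rho_1\rho_2,\qquad D(u)=1-\rho+D_1u+D_2u^2.
$$
Solving (2.4) gives
$$
F_{21}=\frac{(1+u)(1+(\theta_2-\rho_2)u)}{D(u)},\qquad F_{22}=\frac{(1+u)(1+(\theta_1+\rho_1)u)}{D(u)},
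$$
and symmetrically for $k=1$. By Parseval's identity, the squared norm of $(1+u)(1+cu)/D(u)$ is
$$
\frac1\pi\int_{-\infty}^\infty\frac{1+c^2\omega^2}{|D(\mathrm i\omega)|^2}\,d\omega=\frac1{(1-\rho)D_1}+\frac{c^2}{D_1D_2}.
$$
Hence, for $\{i,j\}=\{1,2\}$,
$$
X_i=\frac1{D_1}\left[\frac{\kappa_1+\kappa_2}{1-\rho}+\frac{\kappa_j(\theta_j-\rho_j)^2+\kappa_i(\theta_j+\rho_j)^2}{D_2}\right].\tag{3.1}
$$

Part a) below uses the same types of distributions as the numerical example in [1].

**Theorem 2.** *Let $N=2$ and let the service times be exponential.*

a) *Take $\lambda_1=0.8$, $\lambda_2=0.05$, $\mathbb EB_1=1$, $\mathbb EB_2=2$ and $\nu_2=\frac32\nu_1$. For every sufficiently large $\nu_1$, there are constant switchover times for which $G\mapsto R(G,G)$ has at least two global minimizers.*

b) *Let $0<\rho<1$ and $r<(1-\rho^2)^{-1/2}$. There are a system with load $\rho$ and one random switchover time, and a value $G_1$, with the following property. Each of the functions $G\mapsto R(G,G)$ and $G\mapsto R(G_1,G)$ has a local minimum that exceeds $r$ times its global minimum.*

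**Proof.** a) Put $g=\nu_1G$. We have $\kappa_1=1.6$ and $\kappa_2=0.4$, so (2.3) and (2.5) give $\sum_i\rho_i\theta_iX_i=18$. Therefore
$$
R=9.9-\frac{H(g)}{40}+s\,\sigma(g)+\frac{\chi(g)}{\nu_1}.
$$
Here $\sigma=5\sum_i\lambda_i\theta_i$ is strictly decreasing, $\chi=g(2\sigma-\sum_i\lambda_iz_i)$ is positive, and by (3.1),
$$
H=\theta_2X_2=\frac{\theta_2}{0.9\theta_1+0.2\theta_2}\left[20+\frac{2\theta_1^2-1.92\theta_1+1.28}{\theta_1\theta_2+0.08}\right].
$$
Substituting $\theta_1=\coth(g/2)+0.8$ and $\theta_2=\coth(3g/4)+0.1$ yields
$$
H(0+)=\tfrac{460}{31}=14.83\ldots,\qquad H(\log2)=12.91\ldots,\qquad H(\infty)=13.20\ldots.
$$

With $t=\theta_2/\theta_1$ we have $H\le(20t+2)/(0.9+0.2t)$. This bound increases in $t$ and equals $H(0+)$ at $t=\frac23$. Convexity of the exponential gives $z_2\le\frac23z_1$, that is, $\theta_2\le\frac23\theta_1-0.1$. For $g\ge\log2$ we have $\theta_1\le3.8$, so $t\le\frac23-\frac1{38}$. We can thus choose $g_0<\log2<g_1$ with
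$$
H(g_0)>\sup_{g\ge\log2}H(g),\qquad H(g_1)>H(\log2).
$$
Let $\nu_1$ be so large that $40\chi(g_0)/\nu_1$ and $40\chi(g_1)/\nu_1$ are smaller than the respective gaps. Then $g_1$ is strictly better than $\log2$, for every $s$.

Let $m_-(s)$ and $m_+(s)$ be the minima of $R$ over $g\le\log2$ and $g\ge\log2$. Both are concave in $s>0$, hence continuous. For small $s$, the point $g_0$ shows that $m_-<m_+$. For large $s$, the point $g_1$ shows that $m_+<m_-$, because $H$ is bounded and $\sigma$ is strictly decreasing. So $m_-=m_+$ for some $s$, and there is then a global minimizer on each side of $\log2$.

b) Take $\lambda_1=\nu_1=n^3$, $\lambda_2=\nu_2=n$, $\rho_1=1/n$ and $\rho_2=\rho-1/n$. Let $S_1=0$, $\mathbb ES_2=1-\rho$ and $\operatorname{Var}S_2=1$. Let $G_2=G$, with either $G_1=G$ or $G_1=n^{-2}$. As $n\to\infty$, we have $\kappa_1\to0$ and $\kappa_2-1/C\to0$.

At $G=n^{-2}$ we have $C\to1$, $\theta_1\to1$, $\theta_2\sim2n$ and $W_2=O(n)$. By (3.1), $X_1\to1$, and so $2R/n^3\to2$.

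On compact subsets of $G>0$ we have $\theta_1\to1$ and $\theta_2\to1+\rho$. Uniformly on such sets,
$$
\frac{2R}{n^3}\to C+\frac1{(1-\rho^2)C},
$$
where in the limit $C=1+2G/(1-\rho)$ or $C=1+G/(1-\rho)$. The limit has a strict interior minimum $2(1-\rho^2)^{-1/2}$. For large $n$, the function $2R/n^3$ therefore has local minima converging to this value. $\square$

**Remark 2.** The poor minimum in b) reflects the known fact that forced idle time can reduce waiting when switchover times are variable [6]. At the better point, $Q_2$ admits its backlog slowly and so does not amplify that variability.

## 4 Optimization in the N-queue case

We now let all glue periods vary together. We reduce from the NP-complete problem PARTITION [8]: given positive integers, decide whether some subset is *balanced*, meaning that it carries half of their sum.

Encoding this problem by a nonconvex penalty for each integer is a standard device; compare [12]. The difficulty is to make the queueing model produce such a penalty when no glue period is held fixed.

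### 4.1 Description of the construction

Fix a rational $\rho\in(0,1)$ and an integer $f\ge2$. In Subsections 4.1–4.3, the constants in $O(\cdot)$ depend only on $\rho$ and $f$.

Put $x^+=1/30$, $x^-=x^+/(4f^2)$ and $P(x)=(x-x^-)^2(x-x^+)^2$. The penalty will be
$$
\varphi(x)=\frac{P(x)}{x(x+1)(x+3)}=x+b_0+\frac\mu x-\frac{b_1}{x+1}+\frac{b_3}{x+3},\tag{4.1}
$$
where $\mu=P(0)/3$, $b_1=P(-1)/2$, $b_3=P(-3)/6$, and $b_0$ is rational. Note that
$$
3b_1+b_3\le\tfrac32\left(\tfrac{31}{30}\right)^4+\tfrac16\left(\tfrac{91}{30}\right)^4<16.
$$
Define the positive rational constants
$$
\alpha_1=\frac{b_3}3,\quad \alpha_3=\frac{b_1b_3}{16-b_3},\quad r_3=\frac{16b_1}{16-b_3},\quad \beta=9\alpha_1+3\alpha_3,\quad \bar y=\frac1{2x^-}+\frac1{2x^+},\quad \gamma=\frac\mu{2\bar y}.
$$
They satisfy
$$
\alpha_1>\alpha_3,\qquad r_3-\alpha_3=b_1,\qquad \alpha_1r_3=\tfrac{16}3\alpha_3.\tag{4.2}
$$

Let the given integers be $a_k$, $k\in I=\{4,\dots,N-1\}$, with sum $a$. After multiplying them by a constant, we may assume that $a$ is sufficiently large. Put
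$$
m_k=a_k/a,\qquad \delta=a^{-5},\qquad M=\delta^{-3}.
$$

We build two systems, indexed by $v\in\{0,1\}$. All switchover times have mean $(1-\rho)/N$. They are constant, except that $\operatorname{Var}S_N=v$. Thus $C=1+T/(1-\rho)$. Let
$$
\alpha_2=\begin{cases}2\delta\mu(1-\rho)M^2,&v=0,\\ 2\delta\gamma(1-\rho)^2M^3,&v=1,\end{cases}\qquad r_1=r_2=\frac{\beta M}{\alpha_2}=O(\delta^2),\qquad \alpha_k=r_k=\delta m_k\quad(k\in I).
$$
The arrival rates and loads are
$$
\lambda_i=M^{15}\alpha_i,\quad \rho_i=M^{-4}r_i\quad(i<N),\qquad \rho_N=\rho-\sum_{i<N}\rho_i,\quad \lambda_N=2\rho_N^2M^{-5}.
$$
Service times are exponential with means $\rho_i/\lambda_i$. The retrial rates are
$$
\nu_1=\nu_3=M,\qquad \nu_2=M^6,\qquad \nu_k=1/m_k\quad(k\in I),\qquad \nu_N=M^{-18}.
$$
These choices give $\rho'=O(M^{-4})$, $\kappa_N=M^5+v/C$ and $\sum_{k<N}\kappa_k=O(M^{-23})$.

**Remark 3.** The rare, long services at $Q_N$ create backlogs at all other queues. Queue $Q_2$ has most of the customers and sets the price of glue time. Because of the cyclic order, it suffers to first order from fast clearing of the backlog at $Q_1$, but not at the later queues. This selective effect pins down $G_1$ and $G_3$. Each queue in $I$ then faces the penalty $\varphi$.

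### 4.2 Analysis of the mean number of customers

We normalize the objective as
$$
\Phi(G)=M^{-16}\big(R(G)-R_0\big),\qquad R_0=\rho+\frac12\sum_{i<N}\lambda_i\big(1+v+M^5(1+\rho_i)\big).
$$
For $i\in\{1,3\}\cup I$ put $x_i=1/(M\nu_iG_i)$, and let
$$
y=\sum_{k\in I}\frac{m_k}{x_k}=M\sum_{k\in I}G_k\le MT.
$$
Define
$$
\Delta(G)=\sum_{k\in I}m_k\varphi(x_k)+\mu(MT-y)+v\gamma(MT-\bar y)^2,\tag{4.3}
$$
$$
\Phi^*=6(\alpha_1+\alpha_3)+\delta(r_3-b_0-v\gamma\bar y^2).
$$
Every term of $\Delta$ is nonnegative.

For $J\subseteq I$, let $G^J$ be the vector with $x_1=3$, $x_3=1$, $G_2=G_N=M^{-2}$, $x_k=x^-$ for $k\in J$, and $x_k=x^+$ for $k\in I\setminus J$. At this point $MT=y+10/(3M)$.

**Lemma 3.**

a) *For every $J\subseteq I$, $\Phi(G^J)=\Phi^*+\delta\Delta(G^J)+O(\delta^2)$.*

b) *Every $G$ with $\Phi(G)\le\Phi^*+1$ satisfies $\Phi(G)\ge\Phi^*+\delta\Delta(G)-O(\delta^2)$.*

**Proof.** Since $C-G_i\ge1$, Lemmas 1 and 2b give, for all $G$ and $i<N$,
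$$
W_i\ge z_i+\frac{C+v/C}2+\frac{M^5(1+\rho_i)}2+M\sum_{j\ne i,N}r_j\pi_{ij}.\tag{4.4}
$$
Consequently
$$
\Phi\ge\Phi_1:=\sum_{i<N}\alpha_i\Big[\frac{C+v/C-1-v}{2M}+\frac{z_i}M+\sum_{j\ne i,N}r_j\pi_{ij}\Big].
$$
All terms of $\Phi_1$ are nonnegative. We call the following ones *minor*:

- the first term in the bracket, for $i\ne2$;
- $\alpha_2z_2/M$, and $\alpha_2r_j\pi_{2j}$ for $j>2$;
- $\alpha_ir_j\pi_{ij}$ for $i\ne2$ and $j\in\{1,2\}$;
- $\alpha_ir_j\pi_{ij}$ for $i,j\in I$.

Put $\Omega=\mu MT$ if $v=0$, and $\Omega=\gamma(MT)^2$ if $v=1$. The remaining terms add up to
$$
\Phi_2=\frac{\delta\Omega}{C^v}+\frac{\alpha_1z_1+\alpha_3z_3}M+\beta M\pi_{21}+\alpha_1r_3\pi_{13}+\delta\sum_{k\in I}m_k\Big[\frac{z_k}M+\alpha_1\pi_{1k}+\alpha_3\pi_{3k}+r_3\pi_{k3}\Big].
$$
We compare $\Phi_2$ with
$$
\Psi=\delta\Omega+V(x_1,x_3)+\delta\sum_{k\in I}m_k\Big[x_k+\frac{\alpha_1x_1}{x_1+x_k}+\frac{\alpha_3x_3+r_3x_k}{x_3+x_k}\Big],\tag{4.5}
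$$
where $V=\alpha_1x_1+\alpha_3x_3+\beta/x_1+\alpha_1r_3x_1/(x_1+x_3)$.

By (4.2), with $w=x_1+x_3$,
$$
V=(\alpha_1-\alpha_3)\Big(x_1+\frac9{x_1}\Big)+\alpha_3\Big(w+\frac{16x_1}{3w}+\frac{12}{x_1}\Big).
$$
The arithmetic–geometric mean inequality shows that the minimum is $6(\alpha_1+\alpha_3)$, attained only at $(x_1,x_3)=(3,1)$. As a function of $(\log x_1,\log w)$, $V$ is coercive and has a positive definite Hessian. Hence, for a constant $c>0$,
$$
V\ge6(\alpha_1+\alpha_3)+c\ell^2,\qquad \ell=\min\{1,\,|\log(x_1/3)|+|\log x_3|\}.
$$

At $(x_1,x_3)=(3,1)$ the bracket in (4.5) equals $\varphi(x_k)-\mu/x_k+r_3-b_0$, by (4.1) and (4.2). So $\Psi=\Phi^*+\delta\Delta$ there. Elsewhere the bracket differs from this value by $O(\ell)$, uniformly in $x_k$. Therefore, for all $G$,
$$
\Psi\ge\Phi^*+\delta\Delta+c\ell^2-O(\delta\ell)\ge\Phi^*+\delta\Delta-O(\delta^2).\tag{4.6}
$$

a) At $G^J$ we have $T=O(1/M)$, $z_2\le M^{-4}$, $p_N\le M^{-20}$ and $z_N\le M^{20}$. For the other queues, $z_i=Mx_i+O(1)$.

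By Lemma 2, the slack in (4.4) is
$$
O\big(z_i/M+M^{-4}+M^5(M^{-8}+M^{-19/2})\big)=O(z_i/M+M^{-3}).
$$
Moreover, $\sum_{i<N}\alpha_iz_i=O(M)$, $\sum_{i<N}\alpha_i=O(M^3)$ and $\lambda_NW_N=O(M^{15})$. Thus $\Phi=\Phi_1+O(1/M)$.

The four groups of minor terms are $O(M^{-2})$, $O(1/M)$, $O(r_1)$ and $O(\delta^2)$, respectively. Finally, $\Phi_2=\Psi+O(1/M)$. All these errors are $O(\delta^2)$.

b) We have $\Phi\ge\Phi_2$, so every term of $\Phi_2$ is $O(1)$. For the first term this implies $T=O(1/(\delta M))=O(\delta^2)$, and hence $\delta\Omega/C^v=\delta\Omega-O(\delta^2)$.

Next, (2.1) gives $\beta M\pi_{21}\ge\beta/(x_1+1/M)$. So $1/x_1=O(1)$ and $\beta M\pi_{21}\ge\beta/x_1-O(1/M)$. For $i,j\in\{1,3\}\cup I$, (2.1) also gives
$$
\frac{z_i}M\ge x_i-\frac1{2M},\qquad \pi_{ij}\ge\frac{x_i}{x_i+x_j}-\frac2{M(x_i+x_j)}.
$$
The errors from $\pi_{3k}$ and $\pi_{k3}$ add up to $O(\delta y/M)=O(\delta T)$. All others add up to $O(1/M)$. Therefore $\Phi\ge\Psi-O(\delta^2)$, and (4.6) applies. $\square$

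### 4.3 Local minima and NP-hardness

An instance is specified by the rates and by the first two moments of the service and switchover times, as rational numbers in binary.

**Theorem 3.** *Fix a rational $\rho\in(0,1)$ and an integer $f\ge2$. For systems with load $\rho$ and exponential service times, the following hold.*

a) *For every $N\ge5$ there is a system with constant switchover times for which $R$ has at least $2^{N-4}$ local minimizers in $(0,\infty)^N$. They lie in different connected components of one sublevel set.*

b) *It is NP-hard to decide whether $\min R$ is at most a given rational number. It is also NP-hard to compute a vector that is within a factor $f$, in each coordinate, of some global minimizer. This holds even if only one switchover time is random.*

c) *If $\sum_iG_i$ is prescribed as part of the input, both problems in b) are NP-hard even with constant switchover times.*

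**Proof.** Consider the compact set
$$
\mathcal L=\{G:\Phi(G)\le\Phi^*+a\delta^2\}.
$$
For $G\in\mathcal L$ and large $a$, Lemma 3b gives $\Delta\le2a\delta=2a^{-4}$. Since $m_k\ge1/a$, it follows that $\varphi(x_k)\le2a^{-3}$ for all $k\in I$.

The function $\varphi$ has exactly two zeros, both of order two, and tends to infinity at $0$ and $\infty$. So each $1/x_k$ is within $O(a^{-3/2})$ of $1/x^-$ or of $1/x^+$. Let $J(G)$ be the set of $k$ for which the first alternative holds. The map $G\mapsto J(G)$ is locally constant on $\mathcal L$, and
$$
y-\bar y=\Big(\frac1{x^-}-\frac1{x^+}\Big)\Big(\sum_{k\in J(G)}m_k-\frac12\Big)+O(a^{-3/2}).\tag{4.7}
$$

a) Take $v=0$. Then $\Delta(G^J)=O(1/M)$ for every $J$, so $G^J\in\mathcal L$ by Lemma 3a. Thus $\mathcal L$ is the disjoint union of the $2^{N-4}$ nonempty compact sets $\{G\in\mathcal L:J(G)=J\}$. A minimizer of $R$ over one of these sets is a local minimizer in $(0,\infty)^N$, because nearby points lie either in the same set or outside $\mathcal L$.

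b) Take $v=1$. If $J$ is balanced, then $y=\bar y$ at $G^J$. So $\Delta(G^J)=O(1/M)$ and $G^J\in\mathcal L$.

Conversely, let $G\in\mathcal L$. By (4.3), $MT-y=O(a^{-4})$ and $MT-\bar y=O(a^{-2})$. Now (4.7) shows that $\sum_{k\in J(G)}m_k-\frac12=O(a^{-3/2})$. This number is a multiple of $1/(2a)$, so it vanishes and $J(G)$ is balanced.

Hence a balanced set exists if and only if
$$
\min R\le R_0+M^{16}(\Phi^*+a\delta^2).
$$
The instance and this threshold are rational and computable in polynomial time, which proves the first assertion.

Given $\tilde G$ within a factor $f$ of a global minimizer $G$, put
$$
\tilde J=\{k\in I:M\nu_k\tilde G_k>2f/x^+\}.
$$
If a balanced set exists, then $G\in\mathcal L$, and $\tilde J=J(G)$ because $1/x^-=4f^2/x^+$. Testing whether $\tilde J$ is balanced therefore solves PARTITION.

c) Take $v=0$ and prescribe $MT=\bar y+10/(3M)$. Then $G^J$ is feasible for every balanced $J$, and the estimate $MT-\bar y=O(a^{-2})$ holds by the constraint. The rest of the proof of b) is unchanged. $\square$

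### 4.4 An approximation scheme

The reduction uses parameters of size $a^{\pm O(1)}$ and a relative gap of size $a^{-O(1)}$, so it proves weak NP-hardness only. The next theorem shows that NP-hardness with polynomially bounded data and accuracy would give quasi-polynomial algorithms for all of NP.

The proof combines the trimming of a dynamic program [13] with the Taylor-coefficient bound for the metric entropy of analytic functions [10].

**Theorem 4.** *Let $\Lambda\ge2$ be an upper bound for $N$, $1/\varepsilon$, $1/(1-\rho)$, $s^{\pm1}$ and all $\lambda_i^{\pm1}$, $\nu_i^{\pm1}$, $\mathbb EB_i^2$ and $\operatorname{Var}S_i$. A vector $G$ with $R(G)\le(1+\varepsilon)\min R$ can be computed in time $\exp(O(\log^3\Lambda))$ times a polynomial in the input length.*

**Proof.** Here "polynomial" means $\Lambda^{O(1)}$, with absolute constants. Since $R\ge\lambda_1s/2$, an inverse polynomial additive error suffices.

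*A product formula.* Put $h_i=1+\rho_i(1-\zeta)e_i$ and $\Gamma=(\prod_jh_j-1)/(1-\zeta)$. By (2.4), $c_{k,i+1}=h_ic_{ki}$ for $i\ne k$, with indices modulo $N$. Telescoping gives $\sum_j\rho_jF_{kj}=\Gamma c_{k,k+1}$, whence
$$
c_{k,k+1}=\frac1{1-\zeta\Gamma},\qquad F_{ki}=\frac{e_i\prod_{j\prec i}h_j}{1-\zeta\Gamma}.
$$
Since $\|c_{k,k+1}\|_1=1/(1-\rho)$, we have $|1-\zeta\Gamma|\ge1-\rho$ on the unit circle.

For $\zeta=\mathrm e^{\mathrm i\omega}$, define the block-diagonal matrix
$$
\mathcal A_i(\omega)=\begin{pmatrix}1&\kappa_i&0\\0&|h_i|^2&\lambda_i\theta_i|e_i|^2\\0&0&1\end{pmatrix}\oplus\begin{pmatrix}1&\rho_ie_i\\0&h_i\end{pmatrix}\oplus\begin{pmatrix}1&\lambda_i(\theta_iC/2-z_iG_i)\\0&1\end{pmatrix},
$$
and let $A=\mathcal A_1\cdots\mathcal A_N$. Then $A_{45}=\Gamma$. Lemma 1 and Parseval's identity give
$$
R=\rho+A_{67}+\frac1{2\pi}\int_0^\pi\frac{A_{12}A_{23}+(1-A_{22})A_{13}}{|1-\zeta A_{45}|^2}\,d\omega.\tag{4.8}
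$$
Indeed, in $\sum_{k,i}\kappa_k\lambda_i\theta_i|e_i|^2\prod_{j\prec i}|h_j|^2$ the terms with $k<i$ add up to $A_{13}$, and the others to $A_{12}A_{23}-A_{22}A_{13}$.

*Discretization.* By Lemmas 1 and 2a, $R(1,\dots,1)$ is polynomially bounded. The inequality $R\ge\sum_i\lambda_i(sz_i+T/2)$ and (2.1) then confine every minimizer to a box in which all $G_i^{\pm1}$ are polynomially bounded.

Since $|e_j|\le1$ and $|h_j|\le1+2\rho_j$, all products of consecutive matrices $\mathcal A_j$ are polynomially bounded on this box. So are their first derivatives in $G$ and $\omega$. By (4.8) we may restrict each $G_i$ to multiples of one inverse polynomial mesh size. We try all polynomially many values of $T$. For fixed $T$, the matrix $\mathcal A_i$ depends on $G_i$ only.

*Trimming.* The state of a prefix $(G_1,\dots,G_i)$ consists of its sum and the function $\mathcal A_1\cdots\mathcal A_i$ on $[0,\pi]$. Suppose two prefixes have the same sum, and their functions are within $2\eta$ in supremum norm. By (4.8), any common completion with total $T$ gives values of $R$ that differ by at most $\Lambda^{O(1)}\eta$.

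For $i=1,\dots,N$, extend each retained prefix by every grid value. Among prefixes with equal sums, greedily retain a set whose functions are pairwise at least $\eta$ apart, such that each discarded one is within $2\eta$ of a retained one. These tests need polynomially many values of $\omega$ and inverse polynomial precision.

Return the best complete vector found. The loss from trimming is at most $N\Lambda^{O(1)}\eta$, so an inverse polynomial $\eta$ suffices.

*The number of states.* Extend the entries to complex $\omega$ by writing $|e_j|^2=e_j(\zeta)e_j(1/\zeta)$, and likewise for $h_j$. Let $0<\omega_0\le\pi$, $\zeta_0=\mathrm e^{\mathrm i\omega_0}$ and $|\omega-\omega_0|\le\omega_0/10$. Then $|\zeta-\zeta_0|\le|1-\zeta_0|/2$. Since
$$
1/e_j(\zeta)=1+z_j(1-\zeta),\qquad |1/e_j(\zeta_0)|\ge\max\{1,z_j|1-\zeta_0|\},
$$
we get $|e_j(\zeta)|\le2$ and $|h_j(\zeta)|\le1+6\rho_j$. The same bounds hold at $1/\zeta$. Every prefix function is thus analytic and polynomially bounded on this disc.

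By Cauchy's estimates, on the disc of half the radius it is determined up to $\eta/4$ by $O(\log\Lambda)$ scaled Taylor coefficients of $O(\log\Lambda)$ bits each.

Choose an inverse polynomial $\omega_1$ such that all prefix functions vary by less than $\eta/4$ on $[0,\omega_1]$. The interval $[\omega_1,\pi]$ is covered by $O(\log\Lambda)$ of the smaller discs. Retained prefixes with the same sum therefore have distinct descriptions of $O(\log^3\Lambda)$ bits, which proves the bound on the running time. $\square$

## 5 Conclusions and suggestions for future research

The uniqueness of the optimal glue period extends from the single queue of [1] to any number of queues with equal mean service times. For unequal means it can fail, and the mean number of customers can have exponentially many local minima. Unless P = NP, no polynomial-time rule locates optimal glue periods within a fixed factor for all instances. This includes the problem with a prescribed total glue time studied in [2].

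Our $N$-queue examples use widely separated rates, and their local minima are close in value. It would be interesting to know whether a local minimum with respect to all glue periods is always within a constant factor of the optimum. We also leave open whether Theorem 4 can be improved to time polynomial in $\Lambda$, and whether the unconstrained problem stays NP-hard when all switchover times are constant.
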